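\documentclass[a4paper,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{corollary}[assumption]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Composite Adaptive Teleoperation of Revolute Arms with Vanishing Probing: A Sharp Threshold for Parameter Convergence under Unmeasured Finite-Energy Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A teleoperator must move in order to learn its dynamic parameters, yet it should come to rest when released. This paper determines how quickly it can settle. For revolute arms with a minimal parameterization, we construct a composite adaptive controller with a vanishing probing motion, timed by a common clock. The position error, the velocities and the parameter errors tend to zero for all initial states, all bounded measurable delays and all unmeasured external forces of finite energy. There is no excitation hypothesis and no condition linking the gains to the delays. In free motion, the position and parameter errors decay exponentially. For non-planar serial arms under gravity with all inertial parameters unknown, convergence of the estimates under all such forces is compatible with free-motion settling of posture, velocity and acceleration at a prescribed monotone rate $b(t)$ if and only if $\int_0^\infty b^6\,dt=\infty$. The critical power is thus $t^{-1/6}$, whatever the number of joints. For these arms and each admissible rate, the worst-case estimation error of the controller is optimal up to a constant factor.
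\end{abstract}

\end{frontmatter}

\section{Introduction}

In bilateral teleoperation, an operator moves a master robot, a slave robot repeats the motion at a remote site, and signals travel in both directions over a delayed channel. Neither robot is known exactly, so the controllers are usually adaptive. An accurate model is also useful in itself: without a force sensor, contact torques can only be inferred by subtracting the robot's own dynamics from the motor torques.

The classical adaptive and composite adaptive laws of Slotine and Li \cite{SL87,SL89} recover the true parameters under persistency of excitation (PE). Concurrent and composite learning need excitation on only one interval \cite{CJ10,PY18}; recent robot controllers with relaxed excitation conditions are given in \cite{Arteaga,Cervantes}. Shen et al.\ \cite{Shen} assume no excitation and identify the excited part of the parameter vector. Karafyllis and Krstic \cite{KK} identify the parameters of an undisturbed plant in finite time from nonzero initial states, under an observability assumption. Excitation can also be injected and then gradually withdrawn \cite{ChenGuo,AG06}. Oveissi and Goel \cite{OG26} recently tied its amplitude to the least-squares covariance. They proved convergence for stable, noise-free linear plants and left the rate open.

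Communication delay is a separate difficulty. Adaptive teleoperators were developed for constant delays in \cite{Chopra,Nuno} and for variable delays in \cite{Sarras}. Wang \cite{Wang} obtained delay-independent synchronization for bounded, piecewise uniformly continuous delays; see also \cite{WLJ}. These results concern synchronization and do not identify the parameters. Li, Yin, Zhang, Dong and Johansson \cite{Li} addressed both goals. Their main theorem asserts that, in free motion, the position errors, velocities and parameter errors vanish without any excitation. It assumes delay rates below one and a delay-dependent linear matrix inequality (LMI). Their extension to forces in $\mathcal L_2\cap\mathcal L_\infty$ uses the forces in the update law. Remark~\ref{rem:counter} shows that the assertion about the parameters fails for that controller, and that some motion must be injected to make it true.

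This paper proves those convergence statements for a new controller, and finds how much motion they require. We consider revolute arms with a minimal parameterization, exact position and velocity measurements, and a clock common to both sites. There are three contributions. First, convergence holds from every initial state, for arbitrary positive gains, bounded measurable delays and \emph{unmeasured} forces in $\mathcal L_2$. The required information is proved to accumulate in closed loop. In free motion, the position and parameter errors decay exponentially. Second, we bound the estimation error in terms of a prescribed settling rate and an integer $r$ determined by the regressor. No deterministic controller without force measurement that settles at this rate, at a posture where $r$ is attained, can improve the order of this bound. Third, we show that $r=3$ at every posture of every non-planar serial arm under gravity whose inertial parameters are all unknown. This gives the threshold $\int_0^\infty b^6dt=\infty$. To our knowledge, neither the convergence theorem nor the threshold was known.

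Section~\ref{sec:problem} describes the model, and Section~\ref{sec:design} constructs the controller. The main theorem is proved in Section~\ref{sec:stability} and its converse in Section~\ref{sec:limits}. Section~\ref{sec:examples} computes $r$ for two classes of arms, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_2$ is the norm of $\mathcal L_2[0,\infty)$, and $\lambda_{\min}$ is the smallest eigenvalue of a symmetric matrix. The index $i\in\{m,s\}$ denotes one robot and $j$ the other. It is dropped in calculations that concern a single robot. Relations involving time derivatives hold almost everywhere.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

The master and the slave obey
\begin{equation}\label{eq:plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=F_i+\tau_i,\qquad i=m,s,
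\end{equation}
where $q_i\in\R^n$ is the joint position, $\tau_i$ is the control torque and $F_i$ is the external force in joint coordinates. We assume the following properties.
\begin{enumerate}
\item[P1.] $M_i(q)=M_i(q)^T\ge\rho_iI$ for a constant $\rho_i>0$.
\item[P2.] There are known functions $M_i^v,C_i^v,G_i^v$, linear in $v\in\R^{n_i}$, which equal $M_i,C_i,G_i$ at an unknown value $v=\theta_i$. The matrix $M_i^v$ is symmetric and $C_i^v$ is formed from its Christoffel symbols, so $\dot M_i^v=C_i^v+(C_i^v)^T$. The regressor $Y_{io}$ is defined by
\[
Y_{io}(q,\dot q,\ddot q)v=M_i^v(q)\ddot q+C_i^v(q,\dot q)\dot q+G_i^v(q).
\]
\item[P3.] $M_i^v$ and $G_i^v$ are real analytic and $2\pi$-periodic in each joint coordinate.
\item[P4.] The function $Y_{io}v$ vanishes on all of $\R^{3n}$ only if $v=0$.
\end{enumerate}
Properties P3 and P4 are not listed in \cite{Li}. The first holds for every rigid serial arm with revolute joints. The second says that base parameters are used. It can always be arranged by removing redundant columns of $Y_{io}$, and without it no experiment determines $\theta_i$. Neither property restricts the motion.

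\begin{assumption}\label{as:main}
The delay $T_i(t)$ on the signal sent by robot $i$ is measurable, with $0\le T_i(t)\le h$ for some $h<\infty$. The forces $F_m,F_s$ belong to $\mathcal L_2$. The controller has no access to the delays, the forces, or bounds on them.
\end{assumption}

The initial histories of $q_m,q_s$ on $[-h,0]$ are continuous. The next definition measures how well a parameter error can hide near rest.

\begin{definition}\label{def:order}
For a posture $\bar q\in\R^n$, let $N_{i,d}(\bar q)$ be the space of all $v$ such that every partial derivative of $Y_{io}v$ of order $0,\dots,d$ vanishes at $(\bar q,0,0)$. The \emph{identification order} $r_i(\bar q)$ is the least $d$ with $N_{i,d}(\bar q)=\{0\}$. We put $r=\max_{i,\bar q}r_i(\bar q)$.
\end{definition}

The spaces $N_{i,d}(\bar q)$ decrease with $d$, and their intersection is $\{0\}$ by P3 and P4. Hence $r_i(\bar q)$ is finite. The equality $N_{i,d}(\bar q)=\{0\}$ is a full-rank condition and persists near $\bar q$, so periodicity and compactness give $r<\infty$. The number $r$ does not depend on the unknown parameters.

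\begin{remark}\label{rem:counter}
Take two copies of the two-link model of \cite{Li}, recalled in Section~\ref{sec:twolink}, with constant delays and gains satisfying the LMI of that paper. Let both rest at the same posture on $[-h,0]$, with $F_i=0$. Let each initial estimate be wrong only in its first component, which does not enter the gravity torque. The controller of \cite{Li} then balances gravity exactly. Its tracking errors, prediction errors and auxiliary states $z_i$ stay zero, so the estimates never move. In the notation of \cite{Li}, the proof uses $z_i=P_i\tilde\theta_i$, whereas the initialization $z_i(0)=0$ gives
\[
z_i(t)=P_i(t)\tilde\theta_i(t)-e^{-\int_0^t\mu_i}P_i(0)\tilde\theta_i(0).
\]
Another update law would not help, because data recorded at rest do not depend on the first parameter.
\end{remark}

\section{Adaptive Control Design}\label{sec:design}

A \emph{settling profile} is a continuous nonincreasing function $b:[0,\infty)\to(0,\infty)$ that tends to zero. We write $B(t)=\int_0^tb^{2r}$. The designer chooses any settling profile with
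\begin{equation}\label{eq:div}
B(\infty)=\infty .
\end{equation}
The initial value $b(0)$ may be arbitrarily small. The remaining gains are scalars $\lambda_i,\mu_i,\delta_i>0$ and matrices $K_i=K_i^T>0$.

We begin with the usual filtered regression \cite{SL89},
\begin{equation}\label{eq:filter}
\dot\Phi_i=-\Phi_i+Y_{io},\qquad \dot y_i=-y_i+\tau_i,\qquad \Phi_i(0)=0,\quad y_i(0)=0.
\end{equation}
Only the motor torque is filtered. Acceleration is not needed, since $\Phi_iv=M_i^v\dot q_i+\Psi_iv$, where
\begin{equation}\label{eq:Psi}
\dot\Psi_iv=-\Psi_iv-M_i^v\dot q_i-(C_i^v)^T\dot q_i+G_i^v
\end{equation}
and $\Psi_i(0)$ is chosen to make $\Phi_i(0)=0$. Define
\begin{gather}
R_i=\int_0^t\Phi_i^T\Phi_i,\qquad S_i=\lambda_{\min}(R_i),\qquad \kappa_i=\max\{0,1-S_i\},\nonumber\\
P_i=R_i+\kappa_iI,\qquad
\bar\theta_i=P_i^{-1}\Big(\kappa_i\hat\theta_i(0)+\int_0^t\Phi_i^Ty_i\Big).\label{eq:LS}
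\end{gather}
Thus $\bar\theta_i$ is a least-squares fit that discards the initial guess $\hat\theta_i(0)$ once the information level $S_i$ reaches one.

Next we define the probing motion. Choose $3n$ positive numbers $\omega_{ld}$, with $1\le l\le n$ and $1\le d\le3$, that are linearly independent over the rationals. Let $p_0(t)\in\R^n$ have components $\sum_{d=1}^3\sin\omega_{ld}t$. Put $p=\chi p_0$, where $\chi$ is smooth, has compact support in $(0,1)$ and equals one on $[1/3,2/3]$. Set $w_i=0$ for $t<0$. For $k\le t<k+1$, $k=0,1,\dots$, set
\begin{equation}\label{eq:amp}
w_i(t)=a_{ik}\,p(t-k),\qquad
a_{ik}=b\big(\min\{k+1,\;B^{-1}(S_i(k)^2)\}\big).
\end{equation}
The amplitude follows the profile, but its decrease is postponed while information is lacking. Regulating a probe by the information matrix is the idea used in \cite{OG26}.

Robot $i$ transmits only $x_i=q_i-w_i$, and computes
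\begin{gather}
\dot\sigma_i=\mu_i\big(x_j(t-T_j(t))-\sigma_i\big),\label{eq:sigma}\\
\nu_i=\dot w_i+\lambda_i(\sigma_i-x_i),\qquad \eta_i=\dot q_i-\nu_i .\label{eq:eta}
\end{gather}
As in the dynamic designs of \cite{APT,Wang}, the filter makes $\dot\nu_i$ available without differentiating a delayed signal. Let
\[
Y_iv=M_i^v(q_i)\dot\nu_i+C_i^v(q_i,\dot q_i)\nu_i+G_i^v(q_i).
\]
The torque has the form introduced in \cite{SL87}, and the update law is composite:
\begin{align}
\tau_i&=Y_i\hat\theta_i-K_i\eta_i,\label{eq:tau}\\
\dot{\hat\theta}_i&=-\gamma_iY_i^T\eta_i+\delta_iz_i,\qquad z_i=\bar\theta_i-\hat\theta_i,\label{eq:update}\\
\dot\gamma_i&=\frac{\delta_i}{2}\Big(\frac1{1+S_i}-\gamma_i\Big),\qquad\gamma_i(0)=1.\label{eq:gamma}
\end{align}
With $\tilde\theta_i=\theta_i-\hat\theta_i$, the closed loop satisfies
\begin{gather}
M_i\dot\eta_i+C_i\eta_i+K_i\eta_i=-Y_i\tilde\theta_i+F_i,\label{eq:closed}\\
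\dot x_i=\lambda_i(\sigma_i-x_i)+\eta_i.\label{eq:x}
\end{gather}
Since $S_i$ is nondecreasing and $S_i(0)=0$, we also have
\begin{equation}\label{eq:gammabounds}
\frac1{1+S_i}\le\gamma_i\le1,\qquad -\dot\gamma_i\le\frac{\delta_i}2\gamma_i,\qquad
\|P_i^{-1}\|=\frac1{\max\{1,S_i\}}\le2\gamma_i .
\end{equation}

\begin{remark}
The growing integrals in \eqref{eq:LS} need not be stored. One may propagate the standard recursive variables
\[
\dot\Pi=-\Pi\Phi^T\Phi\Pi,\qquad \dot\xi=\Pi\Phi^T\big(y-\Phi(\hat\theta(0)+\xi)\big),
\]
with $\Pi(0)=I$ and $\xi(0)=0$. Then $\Pi=(I+R)^{-1}$, $\|\Pi\|=1/(1+S)$ and $\xi=(I-(1-\kappa)\Pi)(\bar\theta-\hat\theta(0))$. Both variables are bounded whenever $\bar\theta$ is.
\end{remark}

\section{Stability Analysis}\label{sec:stability}

Let $\Delta$ be an upper bound, for $i=m,s$, on
\[
h,\quad \|\theta_i\|,\quad \rho_i^{-1},\quad \|F_i\|_2,\quad \|\hat\theta_i(0)\|,\quad \|\dot q_i(0)\|,\quad \|\sigma_i(0)\|,\quad \max_{[-h,0]}\|q_i\|.
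\]
In this section, $L$ and $c$ are positive constants that depend only on $\Delta$, the known functions in P2 and the design choices. Their values may change from line to line. The controller does not use $\Delta$.

\begin{theorem}\label{thm:main}
Let the teleoperator \eqref{eq:plant} satisfy P1--P4 and Assumption~\ref{as:main}. Apply the controller \eqref{eq:filter}--\eqref{eq:gamma} with any positive gains and any settling profile satisfying \eqref{eq:div}. For all initial data, the solution exists on $[0,\infty)$ and has the following properties.
\begin{enumerate}
\item The signals $q_m-q_s$, $\dot q_i$, $\tau_i$, $\hat\theta_i$, $\bar\theta_i$ are bounded, $q_m-q_s\in\mathcal L_2$, and
\[
q_m-q_s\to0,\qquad \dot q_i\to0,\qquad\tilde\theta_i\to0\qquad(t\to\infty).
\]
\item For all $t\ge0$,
\begin{equation}\label{eq:rate}
\|\tilde\theta_i(t)\|^2\le\frac{L}{1+B(t)} .
\end{equation}
In particular, $\|\tilde\theta_i(t)\|\le\varepsilon$ for all $t\ge B^{-1}(L/\varepsilon^2)$.
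\item In free motion, $F_m=F_s=0$, there is a posture $q_\infty$ such that
\begin{gather}
\|q_m-q_s\|+\|\tilde\theta_i\|\le Le^{-ct},\label{eq:exp}\\
\|q_i-q_\infty\|+\|\dot q_i\|+\|\ddot q_i\|\le L\big(b(t)+e^{-ct}\big).\label{eq:settle}
\end{gather}
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first is a version of the contraction argument for consensus systems \cite{Moreau}. Extend $\sigma_i$ as a constant to $[-h,0]$. Let $D(t)$ be the diameter, in the maximum norm, of the set of all values of $x_m,x_s,\sigma_m,\sigma_s$ on $[t-h,t]$. Put $\eta_+=\|\eta_m\|+\|\eta_s\|$.

\begin{lemma}\label{lem:delay}
The solutions of \eqref{eq:sigma} and \eqref{eq:x} satisfy
\[
D(t)\le Le^{-ct}D(0)+L\int_0^te^{-c(t-t')}\eta_+(t')\,dt' .
\]
\end{lemma}

\begin{proof}
The coordinates decouple, so take $n=1$. Variation of constants gives integral equations with nonnegative kernels. By Picard iteration, nonnegative data and nonnegative additive inputs produce nonnegative solutions. Constants solve the unforced system. Hence an unforced solution stays in every interval that contains its values on $[t_0-h,t_0]$.

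Consider an unforced solution with $D(t_0)>0$, and normalize the smallest such interval to $[0,1]$. After a reflection, $x_m(t_0)\ge1/2$. Put
\[
H=3h+3,\qquad \beta=\tfrac12e^{-\lambda_mH},\qquad \vartheta=1-e^{-\min\{\lambda_s,\mu_m,\mu_s\}} .
\]
Then $x_m\ge\beta$ on $[t_0,t_0+H]$. Within this interval we obtain, in turn, $\sigma_s\ge\vartheta\beta$ from time $t_0+h+1$, then $x_s\ge\vartheta^2\beta$ from time $t_0+h+2$, and finally $\sigma_m\ge\vartheta^3\beta$ from time $t_0+2h+3$. Therefore $D(t_0+H)\le(1-\vartheta^3\beta)D(t_0)$.

The forced response with zero history at $t_0$ is bounded in modulus by $u(t)=\int_{t_0}^t\eta_+$, extended by zero before $t_0$. Indeed, $u$ plus or minus this response solves the system with nonnegative inputs. Superposition gives
\[
D(t)\le D(t_0)+2u(t),\qquad D(t_0+H)\le(1-\vartheta^3\beta)D(t_0)+2u(t_0+H)
\]
for $t\ge t_0$. Iteration over $t_0=0,H,2H,\dots$ proves the lemma.
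\end{proof}

The second lemma measures the information in one probe. For $g\in\mathcal L_2([0,1];\R^n)$, let $\|g\|_*$ be the supremum of $\int_0^1\varphi^Tg$ over all $C^1$ functions $\varphi$ such that
\[
\varphi(0)=\varphi(1)=0,\qquad\int_0^1(\|\varphi\|^2+\|\dot\varphi\|^2)\le1.
\]
This is a norm, and it is at most the $\mathcal L_2$ norm.

\begin{lemma}\label{lem:probe}
For all $\bar q\in\R^n$, $0<a\le b(0)$ and $\|v\|=1$,
\[
\|Y_{io}(\bar q+ap,a\dot p,a\ddot p)v\|_*\ge c\,a^r .
\]
\end{lemma}

\begin{proof}
Write $\mathbf p=(p,\dot p,\ddot p)$. We first show that an analytic function on $\R^{3n}$ which vanishes along $\mathbf p$ is identically zero. By analyticity in $t$, it vanishes at $(p_0,\dot p_0,\ddot p_0)(t)$ for all real $t$. By Kronecker's theorem, the phases $(\omega_{ld}t)$ are dense in the $3n$-torus. The function therefore vanishes on the product over $l$ of the images of the maps
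\[
(\phi_1,\phi_2,\phi_3)\mapsto\sum_{d=1}^3\big(\sin\phi_d,\ \omega_{ld}\cos\phi_d,\ -\omega_{ld}^2\sin\phi_d\big).
\]
At $(0,0,\pi/2)$ the Jacobian has the independent columns $(1,0,-\omega_{l1}^2)$, $(1,0,-\omega_{l2}^2)$ and $(0,-\omega_{l3},0)$. The product thus has nonempty interior, which proves the assertion.

Let $Q_{\bar q,v}$ be the Taylor polynomial of degree $r$ of $Y_{io}v$ at $(\bar q,0,0)$, written in the displacement from that point. It is nonzero by Definition~\ref{def:order}. By periodicity and compactness, its coefficient vector has norm at least $c$. For $a\le1$, the coefficient vector of $Q_{\bar q,v}(a\,\cdot)$ then has norm at least $ca^r$. By the first paragraph, $Q\mapsto\|Q(\mathbf p)\|_*$ is a norm on the finite-dimensional space of $\R^n$-valued polynomials of degree at most $r$. Hence $\|Q_{\bar q,v}(a\mathbf p)\|_*\ge ca^r$. The Taylor remainder is at most $La^{r+1}$, so the lemma holds for $a\le a_*$, with some $a_*>0$.

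For $a_*\le a\le b(0)$, the left side is positive by P4 and the first paragraph. It is continuous in $(\bar q,a,v)$, so compactness gives a positive lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On each interval $[k,k+1]$, the closed loop is a retarded equation whose right side is measurable in time and locally Lipschitz in the state. It has a unique maximal solution, along which we work until global existence is established in Step~2.

\emph{Step 1: the least-squares fit.} The signal $f=\Phi\theta-y$ satisfies $\dot f=-f+F$ and $f(0)=0$, so $\int_0^t\|f\|^2\le\|F\|_2^2$. The vector $\bar\theta(t)$ minimizes
\[
J(t,v)=\kappa(t)\|v-\hat\theta(0)\|^2+\int_0^t\|y-\Phi v\|^2 .
\]
With $E=\|\tilde\theta(0)\|^2+\|F\|_2^2$, it follows that
\begin{equation}\label{eq:J}
J(t,\bar\theta)+(\theta-\bar\theta)^TP(\theta-\bar\theta)=J(t,\theta)\le E .
\end{equation}
Consequently,
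\begin{equation}\label{eq:bartheta}
\|\theta-\bar\theta\|^2\le\frac{E}{\max\{1,S\}}\le2E\gamma,\qquad\|\bar\theta-\hat\theta(0)\|^2\le4E .
\end{equation}
Let $\epsilon=y-\Phi\bar\theta$. Since $\partial_vJ$ vanishes at $\bar\theta$,
\[
\frac{d}{dt}J(t,\bar\theta(t))=\|\epsilon\|^2+\dot\kappa\|\bar\theta-\hat\theta(0)\|^2 .
\]
The total variation of $\kappa$ is at most one, so $\int_0^t\|\epsilon\|^2\le5E$.

\emph{Step 2: boundedness.} Consider
\[
V=\frac12\eta^TM\eta+\frac{\|\tilde\theta\|^2}{2\gamma}.
\]
We have $z=\tilde\theta-(\theta-\bar\theta)$. Using P2, \eqref{eq:update}, \eqref{eq:closed}, \eqref{eq:gammabounds} and Young's inequality, we find
\begin{align}
\dot V&=-\eta^TK\eta+\eta^TF-\frac\delta\gamma\|\tilde\theta\|^2+\frac\delta\gamma\tilde\theta^T(\theta-\bar\theta)-\frac{\dot\gamma}{2\gamma^2}\|\tilde\theta\|^2\nonumber\\
&\le-cV+L\|F\|^2+\frac\delta\gamma\|\theta-\bar\theta\|^2 .\label{eq:V}
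\end{align}
The last term is at most $2\delta E$. Hence $V\le L$, and for both robots
\begin{equation}\label{eq:Vbound}
\|\eta\|\le L,\qquad\|\tilde\theta\|^2+\|z\|^2\le L\gamma .
\end{equation}
Lemma~\ref{lem:delay} gives $D\le L$. Thus $\sigma_i-x_i$, $\dot\sigma_i$ and $\dot x_i$ are bounded by $L$. So are $w_i,\dot w_i,\ddot w_i$, and therefore $q_m-q_s$, $\dot q_i$, $\nu_i$ and $\dot\nu_i$. By P3 and \eqref{eq:Psi}, the same holds for $Y_i,\tau_i,\Phi_i,y_i,\epsilon_i$. No state can escape in finite time, so the solution is global.

Equation \eqref{eq:closed} now gives
\begin{equation}\label{eq:etadot}
\|\dot\eta\|\le L(1+\|F\|).
\end{equation}
Lemma~\ref{lem:delay}, \eqref{eq:x} and Young's convolution inequality give
\begin{equation}\label{eq:DL2}
\int_0^t\big(D^2+\|\dot x_i\|^2\big)\le L+L\int_0^t\eta_+^2 .
\end{equation}

\emph{Step 3: a sublinear bound on the tracking energy.} Put $\ell=\|\epsilon\|+|\dot\kappa|$. Since $|\dot\kappa|\le\|\Phi\|^2$, Steps 1 and 2 show that $\ell\le L$ and $\|\ell\|_2\le L$. Differentiating \eqref{eq:LS} yields
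\begin{equation}\label{eq:bardot}
P\dot{\bar\theta}=\Phi^T\epsilon+\dot\kappa(\hat\theta(0)-\bar\theta),\qquad\text{so}\qquad\|\dot{\bar\theta}\|\le L\gamma\ell .
\end{equation}
Let $\bar M=M^{\bar\theta}$ and $\bar C=C^{\bar\theta}$. We have
\[
\dot\epsilon=-\epsilon+\tau-Y_o\bar\theta-\Phi\dot{\bar\theta},\qquad Y_o\bar\theta=Y\bar\theta+\bar M\dot\eta+\bar C\eta .
\]
Together with \eqref{eq:tau}, these identities express the closed loop through the fitted model:
\begin{equation}\label{eq:fitted}
\bar M\dot\eta+\dot\epsilon=-\bar C\eta-K\eta-Yz-\epsilon-\Phi\dot{\bar\theta}.
\end{equation}
Define
\[
W=\frac12\eta^T\bar M\eta+\eta^T\epsilon+\frac{\|z\|^2}{2\gamma}.
\]
The matrix $\bar M$ may be indefinite. We use only the bound $|W|\le L$, which follows from Step~2. Since $\dot z=\dot{\bar\theta}+\gamma Y^T\eta-\delta z$, the terms containing $Y$ and $\bar C$ cancel in $\dot W$, leaving
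\begin{align*}
\dot W={}&-\eta^TK\eta-\Big(\frac\delta\gamma+\frac{\dot\gamma}{2\gamma^2}\Big)\|z\|^2-\eta^T(\epsilon+\Phi\dot{\bar\theta})\\
&+\frac12\eta^TM^{\dot{\bar\theta}}\eta+\frac{z^T\dot{\bar\theta}}\gamma+\dot\eta^T\epsilon .
\end{align*}
By \eqref{eq:gammabounds}, \eqref{eq:Vbound} and \eqref{eq:bardot},
\begin{equation}\label{eq:W}
\dot W\le-c(\|\eta\|^2+\|z\|^2)+L\ell^2+\dot\eta^T\epsilon .
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:etadot} give $\int_0^t|\dot\eta^T\epsilon|\le L(1+\sqrt t)$. Integrating \eqref{eq:W} for both robots, we obtain
\begin{equation}\label{eq:sqrt}
\int_0^t\eta_+^2\le L(1+\sqrt t).
\end{equation}

\emph{Step 4: the information diverges.} Fix a unit vector $v$ and a window $[k,k+1]$, and translate $\|\cdot\|_*$ to this window. We compare the actual motion $q$ with the ideal motion $q^0(t)=x(k)+a_kp(t-k)$. Write $Y_o[q]$ for the regressor along $q$, and put $d_k^2=\int_k^{k+1}\|\dot x\|^2$.

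The differences $q-q^0=x-x(k)$ and $\dot q-\dot q^0=\dot x$ have $\mathcal L_2$ norm at most $d_k$ on the window. By P2,
\[
Y_o[q]v=\frac d{dt}(M^v\dot q)+G^v-(C^v)^T\dot q .
\]
By P3, the functions $M^v\dot q$ and $G^v-(C^v)^T\dot q$ are uniformly Lipschitz in $(q,\dot q)$ for bounded velocities. Integration by parts against a test function therefore gives
\[
\|Y_o[q]v-Y_o[q^0]v\|_*\le Ld_k .
\]
Moreover, \eqref{eq:filter} implies $\int\varphi^TY_o[q]v=\int(\varphi-\dot\varphi)^T\Phi v$, and $\int\|\varphi-\dot\varphi\|^2\le1$. Hence $\|Y_o[q]v\|_*^2\le\int_k^{k+1}\|\Phi v\|^2$. Lemma~\ref{lem:probe} now yields
\[
\int_k^{k+1}\|\Phi v\|^2\ge c\,a_k^{2r}-Ld_k^2 .
\]
Sum over $k<N$, minimize over $v$ and use \eqref{eq:DL2}. The result is
\begin{equation}\label{eq:info}
S(N)\ge c\sum_{k<N}a_k^{2r}-L-L\int_0^N\eta_+^2 .
\end{equation}
Suppose that $S(N)\le\bar S$ for some level $\bar S$. By \eqref{eq:amp}, $a_k\ge b(B^{-1}(\bar S^2))$ for every $k<N$. Then \eqref{eq:sqrt} and \eqref{eq:info} give
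\[
\bar S\ge cN\,b\big(B^{-1}(\bar S^2)\big)^{2r}-L(1+\sqrt N),
\]
which bounds $N$. Thus $S$ exceeds each level $\bar S$ by a time depending only on $\bar S$ and the data that determine $L$.

\emph{Step 5: the tracking energy is finite.} By Step~4 and \eqref{eq:bartheta}, there is $t_0\le L$ such that $S_i\ge1$ and $\bar M_i\ge\rho_iI/2$ for $t\ge t_0$ and $i=m,s$. From then on, $\bar M^{-1}$ and its derivative are bounded by $L$. Equation \eqref{eq:fitted} gives
\[
\dot\eta^T\epsilon+\epsilon^T\bar M^{-1}\dot\epsilon=\epsilon^T\bar M^{-1}(\bar M\dot\eta+\dot\epsilon)\le L\ell\,(\|\eta\|+\|z\|+\ell).
\]
Combining this with \eqref{eq:W}, we get
\[
\frac d{dt}\Big(W+\frac12\epsilon^T\bar M^{-1}\epsilon\Big)\le-c(\|\eta\|^2+\|z\|^2)+L\ell^2,\qquad t\ge t_0 .
\]
The differentiated function is bounded, so $\|\eta_+\|_2\le L$.

We return to \eqref{eq:info}. Since $a_k\ge b(k+1)$, the sum there is at least $B(N+1)-B(1)$. Therefore
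\begin{equation}\label{eq:SB}
S_i(t)\ge cB(t)-L,\qquad t\ge0 .
\end{equation}
By \eqref{eq:div}, and because $B(k+1)\le B(k)+b(0)^{2r}$, there is an integer $k_1\le L$ with $S_i(k)^2\ge B(k+1)$ for $k\ge k_1$. Hence
\begin{equation}\label{eq:lock}
a_{mk}=a_{sk}=b(k+1)\quad(k\ge k_1),\qquad q_m-q_s=x_m-x_s\quad(t\ge k_1).
\end{equation}

\emph{Step 6: the three claims.} From \eqref{eq:SB} and $S\ge0$ we have $1+S\ge c(1+B)$. The function $B$ is concave with $B(0)=0$, so $B(t/2)\ge B(t)/2$; also $B(t)\le Lt$. Solving \eqref{eq:gamma} on $[t/2,t]$ gives
\[
\gamma(t)\le e^{-\delta t/4}+\frac1{1+S(t/2)}\le\frac L{1+B(t)} .
\]
With \eqref{eq:Vbound}, this proves Claim~2.

By \eqref{eq:etadot}, $\eta_i$ is uniformly continuous. It is square integrable, so it tends to zero. Lemma~\ref{lem:delay} and \eqref{eq:DL2} show that $D\to0$ and $D\in\mathcal L_2$. In particular, $\dot x_i\to0$. Claim~1 follows from \eqref{eq:lock}, Step~2 and Claim~2.

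In free motion $f=0$, and $\kappa=0$ for $t\ge t_0$. Thus $J(t,\theta)=0$, and \eqref{eq:J} gives $\bar\theta=\theta$ for $t\ge t_0$. Inequality \eqref{eq:V} becomes $\dot V\le-cV$, so $\eta_i$ and $\tilde\theta_i$ are bounded by $Le^{-ct}$. The same bound follows for $D$ by Lemma~\ref{lem:delay} and for $\dot\eta_i$ by \eqref{eq:closed}. It then holds for $\dot\sigma_i$, $\dot x_i$ and $\ddot x_i=\lambda_i(\dot\sigma_i-\dot x_i)+\dot\eta_i$. Hence $x_m$ and $x_s$ converge exponentially to a common limit $q_\infty$. Since $q_i=x_i+w_i$, \eqref{eq:lock} gives Claim~3.
\end{proof}

\begin{remark}
In comparison with \cite{Li}, Theorem~\ref{thm:main} uses no LMI, no bound on $\dot T_i$, no velocity transmission and no force signal. The probe does not reintroduce PE. If $n_i>n$, the regressor in free motion tends to a constant matrix with a nontrivial kernel, and so is not persistently exciting.
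\end{remark}

If only free motion matters, as in the main theorem of \cite{Li}, the probe can be switched off.

\begin{proposition}\label{prop:stop}
Assume P1--P4, Assumption~\ref{as:main} and $F_m=F_s=0$. In \eqref{eq:amp}, use $a_{ik}=b(0)$ when $S_i(k)<1$, and $a_{ik}=0$ otherwise. Then probing ends by a time at most $L$, after which $\bar\theta_i=\theta_i$. Moreover, for some $q_\infty$,
\[
\|q_i-q_\infty\|+\|\dot q_i\|+\|\ddot q_i\|+\|\tilde\theta_i\|\le Le^{-ct},\qquad i=m,s.
\]
\end{proposition}

\begin{proof}
Steps 1--3 use only $0\le a_{ik}\le b(0)$. If $S_i(N)<1$, all earlier amplitudes of robot $i$ equal $b(0)$. Then \eqref{eq:sqrt} and \eqref{eq:info} give $1\ge cN-L(1+\sqrt N)$, so $N\le L$. Afterwards $w_i=0$ and $\kappa_i=0$, and the last paragraph of Step~6 applies.
\end{proof}

\section{Limits on the achievable performance}\label{sec:limits}

We now show that the slow settling in \eqref{eq:settle} is the price of tolerating unmeasured forces. A \emph{sensorless controller} is any deterministic causal rule that computes $\tau_i$ and $\hat\theta_i$ without access to the forces or the true parameters, and whose closed loop has unique global solutions. It may use the undelayed positions, velocities and accelerations of both robots. The proof is the usual two-point argument of estimation theory.

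\begin{theorem}\label{thm:converse}
Assume P1--P4. Let $b$ be a settling profile, not necessarily satisfying \eqref{eq:div}. Suppose that one free motion of a sensorless controller satisfies \eqref{eq:settle} for some $L,c>0$, and that $r_i(q_\infty)=r$ for robot $i$. Keep the initial data, the delays and the other robot unchanged. For a sufficiently small $\varepsilon_0>0$, consider all parameters $\theta_i'$ and forces $F_i$ with $\|\theta_i'-\theta_i\|\le\varepsilon_0$ and $\|F_i\|_2\le\varepsilon_0$.
\begin{enumerate}
\item There is $c_0>0$ such that, for every $t\ge0$, one of these pairs gives
\[
\|\theta_i'-\hat\theta_i(t)\|^2\ge\frac{c_0}{1+B(t)} .
\]
\item If $B(\infty)<\infty$, then $\hat\theta_i$ fails to converge to $\theta_i'$ for one of these pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\varepsilon_0$ so small that P1 holds for all the parameters considered. By Definition~\ref{def:order}, there is a unit vector $v$ such that all derivatives of $Y_{io}v$ of order less than $r$ vanish at $(q_\infty,0,0)$. Let $g=Y_{io}[q_i]v$ along the given free motion. Taylor's theorem and \eqref{eq:settle} bound $\|g(t)\|$ by a constant times $(b(t)+e^{-ct})^r$. Hence there is $L_0\ge1$ with
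\[
\int_0^t\|g\|^2\le L_0(1+B(t)),\qquad t\ge0 .
\]
Fix $t$ and put $\varepsilon=\varepsilon_0/\sqrt{L_0(1+B(t))}$. Consider the two parameters $\theta_i\pm\varepsilon v$, with forces equal to $\pm\varepsilon g$ on $[0,t]$ and zero afterwards. Both pairs are allowed. On $[0,t]$ the given motion satisfies
\[
Y_{io}[q_i](\theta_i\pm\varepsilon v)=\tau_i\pm\varepsilon g .
\]
It is therefore the closed-loop motion for both pairs, and the controller returns the same estimate in both cases. One of the two errors is at least $\varepsilon$, which proves Claim~1.

If $B(\infty)<\infty$, the construction works with $t=\infty$. The common estimate cannot converge to both parameters, which proves Claim~2.
\end{proof}

The acceleration term in \eqref{eq:settle} is used in this proof. The theorem does not cover motions whose position and velocity settle faster than their acceleration.

\section{Examples}\label{sec:examples}

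\subsection{The planar two-link arm}\label{sec:twolink}

The five-parameter regressor of \cite{Li} corresponds to
\[
M^v=\begin{bmatrix}v_1+2v_2\cos q_2&v_3+v_2\cos q_2\\ v_3+v_2\cos q_2&v_3\end{bmatrix},\quad
G^v=g_0\begin{bmatrix}v_4\cos(q_1+q_2)+v_5\cos q_1\\ v_4\cos(q_1+q_2)\end{bmatrix},
\]
where $g_0>0$ and $q_1,q_2$ are the joint angles. The first unit vector always lies in $N_0(\bar q)$. A vector $v$ lies in $N_1(\bar q)$ exactly when $M^v$, $G^v$ and $\partial G^v/\partial q$ vanish at $\bar q$, that is, when
\[
v_1=v_3=v_4=v_5=0,\qquad v_2\cos\bar q_2=0 .
\]
The order is therefore one if $\cos\bar q_2\ne0$. Otherwise it is two, since $\partial M^v/\partial q_2$ then detects $v_2$. Thus P4 holds and $r=2$. Theorem~\ref{thm:main} applies with $b(t)=(1+t)^{-\alpha}$ for $0<\alpha\le1/4$. By Theorem~\ref{thm:converse}, no larger exponent is possible for a free motion that ends with the elbow at a right angle.

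\subsection{Non-planar serial arms}

By a \emph{non-planar arm} we mean a rigid serial chain of revolute joints whose axes are not all parallel, on a fixed base, in a known nonzero uniform gravity field. Its geometry is known. The ten inertial parameters of every link are unknown, and they are reduced to base parameters. We assume P1; properties P2--P4 then hold by construction.

The proof below uses the transfer of inertia across joints, by which Wensing, Niemeyer and Slotine \cite{Wensing} characterize the identifiable parameters. Here it is used to compute their order of vanishing.

\begin{proposition}\label{prop:three}
The identification order of a non-planar arm equals three at every posture.
\end{proposition}

\begin{proof}
Fix $\bar q$ and put $\phi=q-\bar q$. Represent $v$ by signed mass distributions $m_1,\dots,m_n$ on the links, described in space at the posture $\bar q$. The sums $\bar m_l=\sum_{k\ge l}m_k$ can be chosen independently of each other.

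Let $\mathcal K_l$ be the kinetic energy of $\bar m_l$ when carried by link $l$, minus its kinetic energy when carried by link $l-1$. Link $0$ is the base. Define $\mathcal U_l$ in the same way from potential energy. By telescoping, the kinetic energy associated with $v$ is $\sum_l\mathcal K_l$, and the potential energy is $\sum_l\mathcal U_l$ up to a constant. The terms $\mathcal K_l,\mathcal U_l$ involve only joints $1,\dots,l$, and they vanish when $\phi_l=\dot\phi_l=0$.

Use coordinates $(\zeta,\zeta_3)\in\mathbb C\times\R$ fixed in link $l-1$, with joint axis $l$ as the third axis. In these coordinates, let $(\Omega,\Omega_3)$ be the angular velocity of link $l-1$, let $(u,u_3)$ be the velocity of the origin, and let $(g,g_3)$ be gravity. These depend only on joints $1,\dots,l-1$. A star denotes complex conjugation. A point carried by link $l$ is at $(Z,\zeta_3)$, where $Z=e^{\ii\phi_l}\zeta$, and has velocity
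\[
\big(u-\ii\Omega\zeta_3+\ii(\Omega_3+\dot\phi_l)Z,\ \ u_3+\im(\Omega^*Z)\big).
\]
Let $A_0,A_1,A_2,A_3$ be the integrals of $|\zeta|^2,\zeta,\zeta^2,\zeta\zeta_3$ with respect to $\bar m_l$, and put $\Lambda=\ii A_1u^*-A_3\Omega^*$. Squaring the velocity, integrating, and subtracting the value at $\phi_l=\dot\phi_l=0$ gives
\begin{align}
2\mathcal K_l={}&A_0(\dot\phi_l^2+2\Omega_3\dot\phi_l)+2\dot\phi_l\re(e^{\ii\phi_l}\Lambda)+2\Omega_3\re\big((e^{\ii\phi_l}-1)\Lambda\big)\nonumber\\
&+2u_3\im\big((e^{\ii\phi_l}-1)A_1\Omega^*\big)-\tfrac12\re\big((e^{2\ii\phi_l}-1)A_2(\Omega^*)^2\big).\label{eq:K}
\end{align}
Similarly,
\begin{equation}\label{eq:U}
\mathcal U_l=-\re\big((e^{\ii\phi_l}-1)A_1g^*\big).
\end{equation}

\emph{The order is at most three.} Let $v\in N_3(\bar q)$. Then $M^v=O(\|\phi\|^3)$ and $G^v=O(\|\phi\|^4)$. Freezing the joints beyond $l$ at $\bar q$ isolates the partial sums of the energies. Taking differences, we get
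\[
\mathcal K_l=O(\|\phi\|^3\|\dot\phi\|^2),\qquad\mathcal U_l=O(\|\phi\|^5)
\]
for each $l$. The coefficient of $\dot\phi_l^2$ gives $A_0=0$. There are two cases.

Suppose that $A_1=0$. Then $\mathcal U_l\equiv0$. Set $\phi_1=\dots=\phi_{l-1}=0$ and leave the velocities arbitrary. The coefficient of $\dot\phi_l$ in \eqref{eq:K}, expanded to first order in $\phi_l$, gives $A_3\Omega^*=0$. Only the last term of \eqref{eq:K} remains, and its expansion to second order gives $A_2(\Omega^*)^2=0$. If some joint velocity makes $\Omega\ne0$, then $A_2=A_3=0$. Otherwise all earlier axes are parallel to axis $l$, and $\Omega\equiv0$ at every posture. Either way $\mathcal K_l\equiv0$.

Suppose that $A_1\ne0$. The first two derivatives of \eqref{eq:U} in $\phi_l$ at $\phi_l=0$ are $\im(A_1g^*)$ and $\re(A_1g^*)$. Thus $g$ and its first derivatives vanish at $\phi=0$. The equality $g=0$ says that axis $l$ is vertical. Turning an earlier joint with unit direction $e$ changes the gravity vector at the rate $-e\times(g,g_3)$. This rate is horizontal, so it must be zero, and $e$ is vertical too. Hence $\Omega\equiv0$ and $g\equiv0$. The coefficient of $\dot\phi_l$ now gives $u=0$ at $\phi=0$ for all joint velocities. All earlier axes therefore coincide with axis $l$, and $u\equiv0$. Again $\mathcal K_l\equiv0$ and $\mathcal U_l\equiv0$.

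It follows that $Y_ov\equiv0$, so $v=0$.

\emph{The order is at least three.} Let $l$ be the first joint whose axis is not parallel to axis $1$. Then $\Omega=\Omega_0\dot\psi$, where $\Omega_0\ne0$ is constant and $\psi$ is a signed sum of $\phi_1,\dots,\phi_{l-1}$. Take $\bar m_k=0$ for $k\ne l$. Let $\bar m_l$ consist of masses $1/4$ at $(\pm\Omega_0,0)$ and $-1/4$ at $(\pm\ii\Omega_0,0)$. Then $A_0=A_1=A_3=0$ and $A_2=\Omega_0^2$. The corresponding $v$ satisfies
\[
G^v\equiv0,\qquad\dot q^TM^v\dot q=|\Omega_0|^4\sin^2\!\phi_l\;\dot\psi^2 .
\]
Thus $v\ne0$, $M^v\ddot q=O(\|\phi\|^2\|\ddot q\|)$ and $C^v\dot q=O(\|\phi\|\|\dot q\|^2)$. Therefore $v\in N_2(\bar q)$.
\end{proof}

\begin{corollary}\label{cor:six}
Let the master and the slave be non-planar arms, and let $b$ be a settling profile. The following statements are equivalent.
\begin{enumerate}
\item There is a sensorless controller such that, for all parameters satisfying P1, all initial data, and all delays and forces satisfying Assumption~\ref{as:main}, the signals $q_m-q_s$, $\dot q_i$ and $\tilde\theta_i$ tend to zero, and every free motion satisfies \eqref{eq:settle}.
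\item $\int_0^\infty b(t)^6\,dt=\infty$.
\end{enumerate}
When they hold, the controller of Section~\ref{sec:design} has worst-case estimation error of order $(1+\int_0^tb^6)^{-1/2}$, over data bounded as in Section~\ref{sec:stability}. No controller as in the first statement has a smaller order.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:three}, $r_i(q_\infty)=r=3$ for every $q_\infty$. Theorem~\ref{thm:main} gives sufficiency and the upper bound. Theorem~\ref{thm:converse} gives necessity and the lower bound.
\end{proof}

For $b(t)=(1+t)^{-\alpha}$, the admissible exponents are exactly $0<\alpha\le1/6$. The optimal worst-case error is of order $t^{3\alpha-1/2}$ for $\alpha<1/6$, and of order $(\log t)^{-1/2}$ for $\alpha=1/6$.

\section{Conclusion}\label{sec:conclusion}

For revolute arms with a minimal parameterization, a vanishing probe lets a composite adaptive teleoperator synchronize and identify its parameters from every initial state, under bounded measurable delays and unmeasured forces of finite energy. For non-planar serial arms, both the admissible settling profiles and the order of the worst-case estimation error have been determined. The analysis assumes an exact model structure, noise-free position and velocity measurements and a common clock, and some of its constants come from compactness. Sustained contact, measurement noise and the design of probes with good constants remain to be studied.

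\end{document}
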